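# HOW DEEP SHOULD THE PIPELINE BE? SHARP RATES FOR LEARNING UNDER DISTRIBUTED FEATURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PVRD² algorithm of Ying, Yuan and Sayed learns from features that are spread over a network by passing inner products through a consensus pipeline of depth $J$. A deeper pipeline gives more accurate but staler gradients. We determine this trade-off up to absolute constants. With $N$ samples, condition number $\kappa$ and mixing rate $\lambda$, the best step-size needs
$$\Theta\!\left(\frac{N+\kappa(J+N\lambda^J)}{1-\lambda^J}\right)$$
iterations per digit of accuracy in the worst case. For large datasets, the right depth therefore lowers even the total communication, by a factor $\kappa/\log\kappa$. Under a mild condition on the weights, the stable step-sizes do not shrink with the spectral gap. Finally, for large datasets a Chebyshev pipeline is within a factor $\log\kappa$ of the least communication of any linear consensus method.

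**Index Terms.** Distributed features, dynamic diffusion, pipeline depth, variance reduction, delayed gradients, lower bounds.

## I. Introduction and Problem Formulation

Consider $K$ networked agents that minimize
$$R(w)=\frac1N\sum_{n=1}^N Q\Big(\sum_{k=1}^K h_{n,k}^{\mathsf T}w_k;\gamma_n\Big)+r(w),\qquad r(w)=\sum_{k=1}^K r_k(w_k).\tag{1}$$
Agent $k$ holds the labels $\gamma_n$, the block $h_{n,k}$ of each feature vector $h_n$, and the block $w_k$ of the model. We write $w^\star$ for the minimizer and $R^\star=R(w^\star)$.

No agent can form a score $h_n^{\mathsf T}w$ alone. The PVRD² algorithm [1] tracks the scores by dynamic diffusion, refines them in a pipeline of $J$ consensus steps, and feeds them to SAGA [2]. The case $J=1$ is called VRD². For sufficiently small step-sizes $\mu$, Theorem 1 of [1] gives the contraction factor
$$\max\Big(1-\frac{1-\lambda^J}{2N},\;1-\frac{\mu\nu}{5}\Big),\tag{2}$$
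where $\nu$ is the strong convexity constant.

The authors of [1] point out that delay creates a trade-off in $J$. This trade-off is invisible in (2), which never worsens as $J$ grows, because it lies in the restriction on $\mu$. We ask: *how fast can the algorithm be at each depth, and which depth is best?*

### A. Related Works

Tracking a sum inside a cost goes back at least to [3] and underlies aggregative optimization [4]. The closest later analysis is that of COLA [5], which exchanges all $N$ scores in each round. It needs no network-dependent tuning, but its iteration bound grows like $(1-\lambda)^{-2}$. For sum-of-cost problems, network-independent step-sizes were obtained in [6], and SAGA with delays was analyzed in [7]. We know of no sharp step-size range or lower bound for VRD² or PVRD².

Optimal numbers of communication *rounds* are known for sum-of-cost problems [8], for coupled constraints [9], and for feature partitions with global reductions [10]. The matching methods are accelerated and depend more mildly on $\kappa$ than PVRD² does. Those round bounds allow full-length vectors in each round, whereas Theorem 3 below counts scalars.

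Several of our tools are borrowed. Averaging the loss over the agents' local estimates comes from [5]. The use of the Moreau envelope as a potential comes from [11], exponentially weighted norms from [12], and generating functions for delayed gradients from [13]. Chebyshev consensus is classical (see [8]), and Appendix C applies the Bernstein–Walsh argument to a determinant.

### B. Novelty and Contributions

We prove matching upper and lower bounds at every depth (Theorems 1 and 2) and deduce the best depth (Corollary 1). For shallow pipelines, the sample size, the condition number and the inverse spectral gap *multiply*, although (2) suggests that they act separately. The upper bound holds for all smooth convex losses and is linear in $1/(1-\lambda)$, even for step-sizes chosen without knowledge of the network. Theorem 3 adds a lower bound for a whole class of algorithms.

*Notation.* For $a,b\in\mathbb R^K$, put $(a,b)=a^{\mathsf T}b/K$ and $|a|^2=(a,a)$. Let $\bar a$ be the mean entry of $a$, and let $a^\perp=a-\bar a\mathbf 1$. The norm $\|\cdot\|$ is Euclidean or spectral. The symbols $\lesssim$, $O$ and $\Theta$ hide only absolute constants.

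## II. The Pipelined Solution

### A. Network Model and Algorithm

A combination step replaces a vector $a\in\mathbb R^K$, held with one entry per agent, by $Aa$. It costs one scalar per link and direction. Let $Q_n'$ be the derivative of $Q(\cdot;\gamma_n)$, applied entrywise to vectors.

> **Algorithm PVRD² [1], at agent $k$.** Set $w_{0,k}$, the tables $u_{n,k},v_{n,k}$, and the pipeline to zero. For $i=0,1,\ldots$:
>
> 1. Draw a uniform index $n_i$, common to all agents. Push $u_{n_i,k}-v_{n_i,k}+Kh_{n_i,k}^{\mathsf T}w_{i,k}$ into the pipeline.
> 2. Apply one combination step to each of the $J$ entries. Pop the oldest entry $z$, whose index is $n'=n_{i-J+1}$.
> 3. Set $w_{i+1,k}=w_{i,k}-\mu\big\{[Q'_{n'}(z)-Q'_{n'}(u_{n',k})]h_{n',k}+\frac1N\sum_nQ_n'(u_{n,k})h_{n,k}+\nabla r_k(w_{i,k})\big\}$.
> 4. Store $u_{n',k}=z$ and $v_{n',k}=Kh_{n',k}^{\mathsf T}w_{i-J+1,k}$.

### B. Network Recursion

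Put $P=A^J$, $D=J-1$, $W=N+D$, and
$$d_n(w)={\rm col}\{Kh_{n,k}^{\mathsf T}w_k\},\qquad H_na={\rm col}\{a_kh_{n,k}\}.$$
Extend the i.i.d. indices to negative times, and define
$$t_n(i)=\max\{j<i:n_j=n\},\qquad \sigma(i)=t_{n_i}(i),\qquad\pi(i)=t_{n_i}(i-D).$$
Let $z_i\in\mathbb R^K$ be the eventual output for the entry pushed at time $i$. With $w_i=0$ and $z_i=0$ for $i\le0$, the algorithm reads
$$z_i=P\big(z_{\pi(i)}+d_{n_i}(w_i-w_{\pi(i)})\big),\tag{3}$$
$$\xi_i=H_{n_i}\big[Q'_{n_i}(z_i)-Q'_{n_i}(z_{\sigma(i)})\big],\qquad g_i=\xi_i+\frac1N\sum_nH_nQ_n'(z_{t_n(i)}),\tag{4}$$
$$w_{i+1}=w_i-\mu\big(g_{i-D}+\nabla r(w_i)\big),\qquad i\ge0.\tag{5}$$
Equations (3) and (4) hold for all integers $i$. Let $\mathcal F_i$ be generated by $\{n_j:j<i\}$, and let $\mathbb E_i$ denote expectation given $\mathcal F_i$. By induction, $w_{i+D}$ is $\mathcal F_i$-measurable, and
$$\bar z_i=h_{n_i}^{\mathsf T}w_i,\qquad \mathbb E_ig_i=\mathbb E_iH_{n_i}Q'_{n_i}(z_i).\tag{6}$$

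## III. Algorithm Analysis

### A. Convergence Analysis

**Assumption 1 (Risk).** Each $Q(\cdot;\gamma_n)$ is convex with $\delta$-Lipschitz derivative. The regularizer is convex with $\eta$-Lipschitz gradient, and $R$ is $\nu$-strongly convex.

**Assumption 2 (Network).** The matrix $A$ is nonnegative, symmetric and doubly stochastic, and $\lambda=\|A-\mathbf 1\mathbf 1^{\mathsf T}/K\|<1$.

Define
$$L=\delta K\max_{n,k}\|h_{n,k}\|^2+\eta,\quad\kappa=\frac L\nu,\quad\theta=\lambda^J,\quad T=\frac{N+\kappa(J+N\theta)}{1-\theta}.$$
When the blocks have equal norms, $L$ is the usual smoothness bound $\delta\max_n\|h_n\|^2+\eta$. In general it is at most $K$ times that bound.

**Theorem 1 (Step-size range and rate).** *There are absolute constants $c,C>0$ with the following property. Let Assumptions 1 and 2 hold, and suppose that either*

*(a) $\displaystyle 0<\mu\le\frac{c\,(1-\theta)}{L(J+N\theta)}$, or*

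*(b) $\displaystyle 0<\mu\le\frac{c}{L(J+N\theta)}$ and $A^J\succeq-\frac12I$.*

*Then, for all $i\ge0$,*
$$\mathbb E\|w_i-w^\star\|^2\le C(N+\kappa)^2e^{-\beta i}\|w^\star\|^2,\qquad\beta=c\min\{\mu\nu,1/T\}.\tag{7}$$
*Part (a) also holds for any symmetric $P$ in (3) with $P\mathbf 1=\mathbf 1$ and $\|P-\mathbf 1\mathbf 1^{\mathsf T}/K\|\le\theta<1$.*

*Proof.* See Appendix A. ∎

The largest step-size in (a) gives $\beta\ge c^2/T$. The matrix condition in (b) holds if $J$ is even, if $\theta\le1/2$, or if every $a_{kk}\ge1/4$. Under this condition, the single choice $\mu=c/(L(N+J))$ works however poorly the network is connected.

### B. Matching Lower Bounds

Define the decay exponent
$$\beta^\star=-\limsup_{i\to\infty}\frac1i\ln\mathbb E\|w_i-w^\star\|^2.$$
We call $1/\beta^\star$ the *time constant*, and take it to be infinite if $\beta^\star\le0$.

**Theorem 2 (Sharpness).** *Fix $N,J,L,\nu$ with $\kappa\ge8$, any $A$ satisfying Assumption 2, and an eigenvalue $p\ne1$ of $A^J$. There is a regularized least-squares problem with these constants, independent of $\mu$, for which the following hold.*

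*(i) If $\mu\ge4/(LJ)$, then $\mathbb Ew_i$ does not converge to $w^\star$.*

*(ii) If $p=\theta>0$, then for every $\mu>0$,*
$$\beta^\star\le\min\Big\{4\mu\nu,\;\frac{2(1-\theta)}{\kappa\theta W},\;\frac{42}{T}\Big\}.\tag{8}$$

*(iii) If $p<0$ and $|p|\min\{\kappa,\mu LN\}\ge20$, then $\mathbb Ew_i$ is unbounded.*

*Proof.* See Appendix B. ∎

Thus, on every network having $\lambda$ as an eigenvalue, the exponent in (7) has the right order for each admissible step-size. By (8), the first term of (2) cannot be attained in the worst case when $\kappa\lambda^J>4$. This does not contradict [1]. It means that the step-size there must be small enough for the second term to be the active one.

The extra factor $\kappa$ has a simple cause. An agent whose score estimate is too high reacts by changing its own weights, which lowers that estimate. It thereby hides all but a fraction $1/\kappa$ of its error from the consensus step.

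**Corollary 1 (Best depth).** *Let $\kappa\ge8$, let $\lambda\ge1/e$ be an eigenvalue of $A$, and put $\tau=1/\ln(1/\lambda)$. With the best step-size, the worst-case time constant is $\Theta(T)$ at every depth. It is $\Theta(N\kappa\tau)$ for VRD². Its minimum over $J$ is $\Theta(N+\kappa J^\circ)$, and this order is attained at*
$$J^\circ=\big\lceil\tau\ln\big(e+\min\{\kappa,N/\tau\}\big)\big\rceil.$$

*Proof.* Only the minimization remains. Put $X=\min\{\kappa,N/\tau\}$. At $J^\circ$ we have $\theta\le1/(e+X)$, so $\kappa N\theta\le\max\{N,\kappa\tau\}$ and $T\lesssim N+\kappa J^\circ$.

Conversely, $1-\theta\le\min\{1,J/\tau\}$ gives $T\ge N+\kappa(\max\{J,\tau\}+N\theta)$. This suffices when $J\ge\frac\tau2\ln(e+X)$. For smaller $J$, we have $\tau+N\theta\ge\tau(1+X/\sqrt{e+X})\gtrsim J^\circ$. ∎

**Remark.** Parts (i) and (iii) show that neither term of $J+N\theta$ can be dropped from the step-size condition. Part (iii) needs a negative eigenvalue, and we do not determine the stability limit for positive semidefinite $A^J$. By (8), larger steps could not improve the worst-case order there.

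### C. Communication Cost

The pipeline stages can run the three-term Chebyshev recurrence while still sending one scalar each. Then $P=\mathcal C_J(A/\lambda)/\mathcal C_J(1/\lambda)$, where $\mathcal C_J$ is the Chebyshev polynomial. The depth $J=\lceil\ln(2\kappa)/\operatorname{arccosh}(1/\lambda)\rceil$ allows $\theta=1/\kappa$ in Theorem 1(a). For $\lambda\ge1/e$, $\kappa\ge8$ and $N\ge\kappa J$, relative mean-square error $\varepsilon$ then costs
$$O\Big(\frac{N\ln\kappa}{\sqrt{1-\lambda}}\ln\frac N\varepsilon\Big)\tag{9}$$
scalars per link.

One might hope to do much better by superposing many samples in each scalar. To test this, take $K\ge2$ and
$$Q(z)=\tfrac12z^2,\qquad h_{n,k}=\sqrt{(L-\nu)/K}\;\mathrm e_n,\qquad r_k(w_k)=\tfrac\nu2\|w_k-o_k\|^2,\tag{10}$$
where $\mathrm e_n$ is the $n$th coordinate vector of $\mathbb R^N$ and $o_k$ is private to agent $k$.

In a *linear consensus method*, each scalar that agent $k$ submits to a combination step is linear in $o_k$ and the results of its earlier steps. The same holds for its output. The coefficients are common to all agents. They may depend on $K,N,L,\nu,\lambda$ and a random seed, but not otherwise on $A$. On (10), both pipelines above are such methods.

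**Theorem 3 (Scalars per link).** *Let $\varrho=(\kappa-1)/(\kappa-1+N)$ and $0<\varepsilon\le\varrho^2/(8N)$. Suppose a linear consensus method with $m$ scalar combination steps achieves $\mathbb E\|w-w^\star\|^2\le\varepsilon\|w^\star\|^2$ on (10), for all $\{o_k\}$ and all $A$ with mixing rate at most $\lambda\in(0,1)$. Then*
$$m\ge\frac{N}{2\operatorname{arccosh}(2/\lambda-1)}\ln\frac{\varrho^2}{8\varepsilon}.$$

*Proof.* See Appendix C. ∎

Hence (9) is optimal in this class up to $O(\ln\kappa)$ when $\varepsilon\le N^{-4}$. Methods that route along a known spanning tree are outside the class.

## IV. Illustration

Take a ring with $K\ge5$ and weights $1/3$, so that $\tau=\Theta(K^2)$ and Theorem 1(b) applies. Let $\kappa\ge8$ and $N\ge\kappa K^2\ln\kappa$. The theorems give the following orders.

| Pipeline | Step-size | Iterations per digit | Scalars per link per digit |
|---|---|---|---|
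| $J=1$ | $1/(LN)$ | $N\kappa K^2$ | $N\kappa K^2$ |
| $J=\lceil\tau\rceil$ | $1/(LN)$ | $N\kappa$ | $N\kappa K^2$ |
| $J=\lceil\tau\ln\kappa\rceil$ | $1/(\nu N)$ | $N$ | $NK^2\ln\kappa$ |
| Chebyshev (upper bounds) | $1/(\nu N)$ | $N$ | $NK\ln\kappa$ |

Depth $\tau$ saves no communication in order. A further factor $\ln\kappa$ in depth saves a factor $\kappa/\ln\kappa$.

## Appendix A: Proof of Theorem 1

### A. Supporting Lemmas and Proof Sketch

Part (a) views the method as SAGA with delay and bias, and compares its table with a slowly moving proximal point. Part (b) uses an enlarged risk that consensus can only decrease.

Replacing $h_n$ by $\sqrt\delta h_n$ and $Q(z)$ by $Q(z/\sqrt\delta)$ leaves the $w_i$ unchanged, so assume $\delta=1$. Then
$$|d_n(w)|\le\sqrt L\|w\|,\qquad\|H_na\|\le\sqrt L|a|,\qquad w^{\mathsf T}H_na=(a,d_n(w)).$$
We prove both parts for every sufficiently small $c$. Constants hidden in $\lesssim$ do not depend on $c$.

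Fix an integer horizon $I$. For random sequences, write
$$\langle X\rangle=\sum_{i\le I}e^{\beta i}\,\mathbb EX_i,\qquad[\![X]\!]=\langle\|X\|^2\rangle^{1/2},$$
using $|\cdot|$ for vectors in $\mathbb R^K$. These sums are finite for all sequences below. Since $\beta W\le c(1-\theta)$, delaying a sequence by at most $J$ steps increases $[\![\cdot]\!]$ by at most a constant factor. For bounded nonnegative $X_i$,
$$\langle X_{i+1}-X_i\rangle\ge e^{\beta I}\mathbb EX_{I+1}-\beta\langle X\rangle.\tag{11}$$

**Lemma 1 (Stale entries).**

*(i) If $X_i$ is $\mathcal F_{i+1}$-measurable, then $[\![X_{\pi(i)}]\!]$ and $[\![X_{\sigma(i)}]\!]$ are at most $\frac2{1+\theta}[\![X]\!]$. Consequently, if $\|X_i\|\le|p|\|X_{\pi(i)}\|+Y_i$ with $|p|\le\theta$, then $[\![X]\!]\le2[\![Y]\!]/(1-|p|)$.*

*(ii) If each $Y_{n,i}\ge0$ is $\mathcal F_i$-measurable, then $[\![\sum_{\pi(i)<j\le i}Y_{n_i,j}]\!]\lesssim W[\![Y_{n_i,i}]\!]$.*

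*Proof.* For $l\ge0$ and $j=i-J-l$,
$$\Pr(\pi(i)=j\mid\mathcal F_{j+1})=\tfrac1N(1-\tfrac1N)^l.\tag{12}$$
Summing the geometric series gives
$$[\![X_{\pi(i)}]\!]^2\le\frac{e^{\beta D}[\![X]\!]^2}{1-N(1-e^{-\beta})}\le\frac{[\![X]\!]^2}{1-\beta W}\le\frac{2[\![X]\!]^2}{1+\theta}.$$
The same computation with $D=0$ covers $\sigma$. The consequence follows from $1-2|p|/(1+\theta)\ge(1-|p|)/2$.

For (ii), condition on $\mathcal F_{i-l}$ and $n_i$. The term $j=i-l$ is present with probability $(1-1/N)^{(l-D)_+}$. The triangle inequality gives the factor $\sum_{l\ge0}e^{\beta l/2}(1-1/N)^{(l-D)_+/2}\lesssim W$. ∎

**Lemma 2 (Consensus lowers the loss).** *Let $q_n(a)=\frac1K\sum_kQ(a_k;\gamma_n)$ and $P=A^J$. Then*
$$q_n(s)-q_n(Ps)\ge\tfrac{1-\theta}2\,|Q_n'(s)^\perp|^2.$$

*Proof.* Put $z=Ps$, $y=Q_n'(s)$ and $y'=Q_n'(z)$. Convexity and smoothness give
$$Q(s_\ell;\gamma_n)\ge Q(z_k;\gamma_n)+y'_k(s_\ell-z_k)+\tfrac12(y_\ell-y_k')^2.$$
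Multiply by $P_{k\ell}/K$ and sum over $k,\ell$. The linear terms cancel. The quadratic term is smallest when $y'=Py$, where it equals $\frac12(|y|^2-|Py|^2)\ge\frac12(1-\theta^2)|y^\perp|^2$. ∎

### B. Error Recursion and Convergence Under (a)

**The potential.** Put $\alpha=\sqrt c/W$ and $\Lambda=\mu/\alpha$. The hypotheses give
$$\mu J\Big(L+\frac1\Lambda\Big)\le2\sqrt c,\qquad\frac{\theta L\Lambda}{1-\theta}\le\sqrt c,\qquad\beta\Big(1+\frac1{\nu\Lambda}\Big)\le2\sqrt c\,\alpha.\tag{13}$$
Let $f_n(w)=Q(h_n^{\mathsf T}w;\gamma_n)$, $f=R-r$, and $B(x,y)=R(x)-R(y)-\nabla R(y)^{\mathsf T}(x-y)$. The standard inequality for smooth convex functions gives
$$\max\Big\{\|\nabla R(x)-\nabla R(y)\|^2,\ \frac1N\sum_n\|\nabla f_n(x)-\nabla f_n(y)\|^2\Big\}\le2LB(x,y).\tag{14}$$
Define
$$\Phi(x,y)=R(y)-R^\star+\frac{\|x-y\|^2}{2\Lambda},\qquad\hat x=\arg\min_y\Phi(x,y),\qquad S(x)=R(x)-R(\hat x).$$
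We have $\nabla R(\hat x)=(x-\hat x)/\Lambda$ and $B(\hat x,\hat y)\le(\nabla R(\hat x)-\nabla R(\hat y))^{\mathsf T}(\hat x-\hat y)$. Therefore
$$S(x)=B(x,\hat x)+\frac{\|x-\hat x\|^2}\Lambda,\qquad B(\hat x,\hat y)\le\frac{\|x-y\|^2}{4\Lambda}.\tag{15}$$
Together with (14) and $R(\hat x)-R^\star\le\|\nabla R(\hat x)\|^2/(2\nu)$, this yields
$$\|\nabla R(x)\|^2\lesssim\Big(L+\frac1\Lambda\Big)S(x),\qquad R(x)-R^\star\le\Big(1+\frac1{\nu\Lambda}\Big)S(x).\tag{16}$$

Let $x_i=w_{i+D}$ and $\Delta_i=x_{i+1}-x_i$. Define the moving average $m_i=(m_{i-1}+\alpha x_i)/(1+\alpha)$, with $m_i=0$ for $i\le-D$. Both $x_i$ and $m_i$ are $\mathcal F_i$-measurable, and $m_i-m_{i-1}=\alpha(x_i-m_i)$. Set
$$\Psi_i=\Phi(x_i,\hat x_i)+\Phi(x_i,m_{i-1}),\qquad Z_i=S(x_i)+\|x_i-m_i\|^2/\Lambda,$$
$$\psi_i=H_{n_i}Q'_{n_i}(z_i)-\nabla f_{n_i}(w_i),\qquad U_i=L\|x_i-w_i\|^2+\Lambda\|\psi_i\|^2+\|\Delta_i\|^2/\mu.$$

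**One step.** For $i\ge-D$, equations (5) and (6) give $\mathbb E_i\Delta_i=-\mu(\nabla f(w_i)+\nabla r(x_i)+\mathbb E_i\psi_i)$. By convexity and smoothness,
$$(\nabla f(w_i)+\nabla r(x_i))^{\mathsf T}(x_i-y)\ge R(x_i)-R(y)-\tfrac L2\|x_i-w_i\|^2.$$
Expand the square in $\Phi$ and apply Young's inequality to the term with $\psi_i$. For every $\mathcal F_i$-measurable $y$,
$$\mathbb E_i\Phi(x_{i+1},y)\le\Phi(x_i,y)-\alpha(R(x_i)-R(y))+\frac{\alpha\|x_i-y\|^2}{2\Lambda}+\frac\alpha2\mathbb E_iU_i.$$
Apply this with $y=\hat x_i$ and with $y=m_i$. In the first case, use (15) and $\Phi(x_{i+1},\hat x_{i+1})\le\Phi(x_{i+1},\hat x_i)$. In the second, use
$$(1+\alpha)R(m_i)\le R(m_{i-1})+\alpha R(x_i),\qquad x_i-m_{i-1}=(1+\alpha)(x_i-m_i).$$
Adding the two results gives
$$\mathbb E_i\Psi_{i+1}\le\Psi_i-\tfrac\alpha2Z_i+\alpha\mathbb E_iU_i,\qquad i\ge-D.\tag{17}$$

**The error terms.** Write $\mathcal Z=\langle Z\rangle^{1/2}$. Split $w_i-w_{\pi(i)}$ at $m_i$ and $m_{\pi(i)}$. Lemma 1 and $\alpha W\le1$ give
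$$[\![w_i-w_{\pi(i)}]\!]\lesssim[\![w-m]\!]+\alpha W[\![x-m]\!]\lesssim\sqrt\Lambda\,\mathcal Z+[\![x-w]\!].$$
By (6), $\|\psi_i\|\le\sqrt L|z_i^\perp|$. By (3), $|z_i^\perp|\le\theta|z_{\pi(i)}^\perp|+\theta\sqrt L\|w_i-w_{\pi(i)}\|$. Lemma 1(i) and (13) then give
$$[\![\psi]\!]\lesssim\frac{\sqrt c}\Lambda\big(\sqrt\Lambda\,\mathcal Z+[\![x-w]\!]\big).\tag{18}$$

Next let $X_i=H_{n_i}Q'_{n_i}(z_i)-\nabla f_{n_i}(\hat m_i)$. Insert the gradients at $w_i$, $x_i$ and $\hat x_i$, and use (14) and (15). This gives $[\![X]\!]\lesssim[\![\psi]\!]+L[\![x-w]\!]+\sqrt L\mathcal Z$. Moreover,
$$\xi_i=X_i-X_{\sigma(i)}+\nabla f_{n_i}(\hat m_i)-\nabla f_{n_i}(\hat m_{\sigma(i)}).$$
Since $\sigma(i)\ge\pi(i)$, Lemma 1(ii), (14) and (15) bound the last difference, in $[\![\cdot]\!]$, by a constant times $W\sqrt{L/\Lambda}\,\alpha[\![x-m]\!]\le\sqrt L\mathcal Z$. So $[\![\xi]\!]$ obeys the same bound as $[\![X]\!]$.

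We have $\Delta_i=0$ for $i<-D$, and otherwise
$$-\Delta_i/\mu=\nabla R(x_i)+\nabla f(w_i)-\nabla f(x_i)+\mathbb E_i\psi_i+\xi_i-\mathbb E_i\xi_i.$$
Using (16) and (18),
$$[\![\Delta]\!]/\mu\lesssim\sqrt{L+1/\Lambda}\;\mathcal Z+(L+1/\Lambda)[\![x-w]\!].$$
Also $[\![x-w]\!]\lesssim J[\![\Delta]\!]$. By (13), the last term can therefore be absorbed on the left when $c$ is small. Hence $[\![\Delta]\!]^2\lesssim\mu^2(L+1/\Lambda)\mathcal Z^2$. Applying (13) and (18) again,
$$[\![\Delta]\!]^2/\mu\lesssim\sqrt c\,\mathcal Z^2,\qquad(L+1/\Lambda)[\![x-w]\!]^2\lesssim c\mathcal Z^2,\qquad\Lambda[\![\psi]\!]^2\lesssim c\mathcal Z^2.$$
Thus $\langle U\rangle\lesssim\sqrt c\,\mathcal Z^2$.

**Conclusion.** By convexity, $\mathcal M=\langle R(m_{i-1})-R^\star\rangle$ satisfies
$$\mathcal M\le\frac{e^\beta}{1+\alpha}\big(\mathcal M+\alpha\langle R(x_i)-R^\star\rangle\big).$$
Since $\beta\le2\sqrt c\,\alpha$, we get $\mathcal M\lesssim\langle R(x_i)-R^\star\rangle$. Also $\Psi_i\le R(x_i)+R(m_{i-1})-2R^\star+2Z_i$. So (16) and (13) give $\beta\langle\Psi\rangle\lesssim\sqrt c\,\alpha\mathcal Z^2$.

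For $i<-D$ we have $\Psi_{i+1}=\Psi_i$ and $Z_i=S(0)$, so (17) holds after adding $\alpha S(0)$ on the right. Sum with (11). For small $c$, the term $\frac\alpha2\mathcal Z^2$ absorbs both $\alpha\langle U\rangle$ and $\beta\langle\Psi\rangle$, leaving
$$e^{\beta I}\mathbb E\Psi_{I+1}\le\alpha S(0)/\beta.$$

Convexity and (15) give $S(0)\le\|\nabla R(0)\|\sqrt{\Lambda S(0)}$, so $\alpha S(0)\le\mu L^2\|w^\star\|^2$. Strong convexity gives $\|x-w^\star\|^2\le2(1/\nu+\Lambda)\Phi(x,\hat x)$. Finally,
$$\mu L/\beta\le(N+\kappa)/c,\qquad L(1/\nu+\Lambda)\le\kappa+N.$$
Since $x_{I+1}=w_{I+J}$ and $\beta J\le c$, this proves (7). Nonnegativity of $P$ was not used.

### C. Error Recursion and Convergence Under (b)

If $\theta\le1/2$, apply (a) with $2c$. So assume $\theta>1/2$. Then
$$\mu LW\le2c,\qquad\beta\kappa W\le2c(1-\theta).\tag{19}$$
In this subsection, $\Delta_i=w_{i+1}-w_i$.

**The offsets.** The offsets $b_i=z_i-d_{n_i}(w_i)$ have mean zero and satisfy
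$$b_i=Pb_{\pi(i)}-(I-P)d_{n_i}(w_i).\tag{20}$$
The vectors $b_n^\star=-d_n(w^\star)^\perp$ are fixed points of (20) at $w^\star$. Put
$$\Omega_i=\max\{|b_i-b_j|:\pi(i)\le j\le i,\ n_j=n_i\}.$$
We claim two bounds that do not involve the spectral gap:
$$[\![\Omega]\!]\lesssim W\sqrt L\,[\![\Delta]\!],\qquad[\![b_i-b^\star_{n_i}]\!]\lesssim\sqrt L\,[\![w-w^\star]\!].\tag{21}$$

Take an eigenvector $\varphi\perp\mathbf 1$ of $P$ with $|\varphi|=1$. Its eigenvalue $p\ge-1/2$ satisfies $1-p\le3(1-|p|)$. Define $\Gamma_i$ like $\Omega_i$, with $|(\varphi,b_i-b_j)|$ in place of $|b_i-b_j|$.

The map $\pi$ is monotone on the visits to one sample. So each $j$ in the maximum has $\pi(\pi(i))\le\pi(j)\le\pi(i)$. Subtracting (20) at times $i$ and $j$ gives
$$\Gamma_i\le|p|\Gamma_{\pi(i)}+(1-p)\sum_{\pi(i)<j\le i}\big|(\varphi,d_{n_i}(w_j-w_{j-1}))\big|.$$
Lemma 1 yields $[\![\Gamma]\!]\lesssim W[\![(\varphi,d_{n_i}(w_i-w_{i-1}))]\!]$. Squaring and summing over an orthonormal eigenbasis of $\mathbf 1^\perp$ proves the first bound. The second follows in the same way from Lemma 1(i), applied to $(\varphi,b_i-b_{n_i}^\star)$.

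**The enlarged risk.** Let $\omega_0=N/W$ and $\omega_1=\dots=\omega_D=1/W$. Define
$$V_i(w)=\frac1N\sum_nq_n\big(d_n(w)+b_{t_n(i)}\big),\qquad F_i=r+\sum_{l=0}^D\omega_lV_{i-l}.$$
The function $F_i$ is $L$-smooth, and $F_i\ge R$ by Jensen's inequality. Hence
$$\mathcal E_i:=F_i(w_i)-R^\star\ge\tfrac\nu2\|w_i-w^\star\|^2.\tag{22}$$
For $i\le0$, we have $\mathcal E_i=\mathcal E_0\le\frac L2\|w^\star\|^2$.

Put $s_i=d_{n_i}(w_i)+b_{\pi(i)}$ and $y_i=Q'_{n_i}(s_i)$, so that $z_i=Ps_i$. From the definitions,
$$W(F_{i+1}-F_i)=\big[N(V_{i+1}-V_i)+V_i\big]-V_{i-D}.$$
At $w_i$, the bracket has conditional mean $\mathbb E_iq_{n_i}(z_i)$, while $V_{i-D}(w_i)=\mathbb E_iq_{n_i}(s_i)$. By Lemma 2,
$$\mathbb E_iF_{i+1}(w_i)\le F_i(w_i)-\frac{1-\theta}{2W}\,\mathbb E_i|y_i^\perp|^2.\tag{23}$$

**The gradient step.** For $i\ge0$, let $\rho_i=\nabla F_{i+1}(w_i)+\Delta_i/\mu$ and $\rho_i'=\nabla F_i(w_i)+\Delta_i/\mu$. Set both to zero for $i<0$. Write each average over $n$ as a conditional expectation over $n_i$. Then, for $i-D\le j\le i+1$,
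$$\|\nabla V_j(w_i)-\nabla V_{i-D}(w_i)\|\le\sqrt L\,(2\mathbb E_i\Omega_i+\Omega_i).$$
Similarly,
$$\|\nabla V_{i-D}(w_i)-g_{i-D}\|\le L\,\mathbb E_i\|w_i-w_{\pi(i)}\|+\|\xi_{i-D}\|,\qquad\|\xi_i\|\le\sqrt L\,\Omega_i+L\|w_i-w_{\sigma(i)}\|.$$
By (5), Lemma 1(ii), (21) and (19),
$$[\![\rho]\!]+[\![\rho']\!]\lesssim LW[\![\Delta]\!]\lesssim c[\![\Delta]\!]/\mu.\tag{24}$$

Since $\mu L\le1/2$, smoothness gives
$$F_{i+1}(w_{i+1})\le F_{i+1}(w_i)-\frac{\|\Delta_i\|^2}{2\mu}+\mu\|\rho_i\|^2.$$
Combining this with (23), (24) and (11), we obtain for small $c$
$$e^{\beta I}\mathbb E\mathcal E_{I+1}+\mathcal D\le\beta\langle\mathcal E\rangle,\qquad\mathcal D:=\frac{[\![\Delta]\!]^2}{4\mu}+\frac{1-\theta}{2W}[\![y^\perp]\!]^2.\tag{25}$$

**Conclusion.** The enlarged risk is jointly convex in $w$ and the offsets, and it equals $R^\star$ at $(w^\star,b^\star)$. Writing $b^{(l)}=b_{t_{n_i}(i-l)}$, we therefore have
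$$\mathcal E_i\le\nabla F_i(w_i)^{\mathsf T}(w_i-w^\star)+\sum_l\omega_l\,\mathbb E_i\Big(Q'_{n_i}\big(d_{n_i}(w_i)+b^{(l)}\big),\ b^{(l)}-b^\star_{n_i}\Big).$$
The second argument of each inner product has mean zero. Each inner product is thus at most $(|y_i^\perp|+2\Omega_i)(|b_i-b^\star_{n_i}|+\Omega_i)$.

Put $\mathcal Y=[\![y^\perp]\!]+[\![\Omega]\!]$. Negative times contribute at most $\mathcal E_0/\beta$ to $\langle\mathcal E\rangle$. For the other times, use Cauchy–Schwarz, (21) and (24):
$$\langle\mathcal E\rangle\lesssim\mathcal E_0/\beta+\big([\![\Delta]\!]/\mu+\sqrt L\,\mathcal Y\big)[\![w-w^\star]\!]+\mathcal Y^2.$$
Apply (22) and Young's inequality. By (19) and (21), $\kappa[\![\Omega]\!]^2\lesssim[\![\Delta]\!]^2/(\mu^2\nu)$. It follows that
$$\beta\langle\mathcal E\rangle\lesssim\mathcal E_0+\frac{\beta[\![\Delta]\!]^2}{\mu^2\nu}+\beta\kappa[\![y^\perp]\!]^2\lesssim\mathcal E_0+c\mathcal D,$$
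where the last step uses $\beta\le c\mu\nu$ and (19). For small $c$, (25) now gives $e^{\beta I}\mathbb E\mathcal E_{I+1}\lesssim\mathcal E_0$. With (22), this proves (7). ∎

## Appendix B: Proof of Theorem 2

Let $\varphi\perp\mathbf 1$ be an eigenvector for $p$ with $\|\varphi\|=1$, and put $L_0=L-\nu$. Give each agent two features:
$$h_{n,k}=\sqrt{\frac{L_0}K}\begin{bmatrix}\varphi_k\\ \sqrt{1-\varphi_k^2}\end{bmatrix},\qquad Q(z)=\frac{(z-1)^2}2,\qquad r_k(w_k)=\frac\nu2\Big\|w_k-\begin{bmatrix}1\\0\end{bmatrix}\Big\|^2.$$
The constants of this problem are $L$ and $\nu$. The map $d=d_n$ does not depend on $n$. By (5) and (6), for $i\ge0$,
$$\mathbb Ed(w_{i+1})=(1-\mu\nu)\mathbb Ed(w_i)-\mu L_0(\mathbb Ez_{i-D}-\mathbf 1)+\mu\nu\sqrt{KL_0}\,\varphi.\tag{26}$$

We use one elementary fact. Suppose the generating function of a linear functional of $\mathbb Ew_i$ is rational and has a pole $x_0\ne1$. Subtracting the functional's value at $w^\star$ from each coefficient preserves that pole. Since $\mathbb E\|w_i-w^\star\|^2\ge\|\mathbb Ew_i-w^\star\|^2$, we get $\beta^\star\le2\ln|x_0|$. Moreover, $\mathbb Ew_i\not\to w^\star$ if $|x_0|\le1$, and $\mathbb Ew_i$ is unbounded if $|x_0|<1$.

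**Part (i).** Average (26) over the agents and use (6). The generating function of $h_n^{\mathsf T}\mathbb Ew_i$ is
$$\frac{\mu L_0x}{(1-x)\chi_1(x)},\qquad\chi_1(x)=1-(1-\mu\nu)x+\mu L_0x^J.$$
Suppose every root $x_j$ of $\chi_1$ has $|x_j|>1$. Then $\operatorname{Re}\frac1{1-x_j}<\frac12$, so $\chi_1'(1)/\chi_1(1)<J/2$. This reads $-1+\mu\nu+\mu L_0J<\mu LJ/2$. As $L_0\ge3L/4$, it forces $\mu LJ<4$. Since $\chi_1(1)=\mu L\ne0$, part (i) follows.

**The disagreement mode.** Let $m(x)$ and $\zeta(x)$ be the generating functions of $\varphi^{\mathsf T}\mathbb Ed(w_i)$ and $\varphi^{\mathsf T}\mathbb Ez_i$. By (3) and (12),
$$\zeta=p\big(\Pi\zeta+(1-\Pi)m\big),\qquad\Pi(x)=\frac{x^J}{N-(N-1)x}.$$
Substituting into (26) gives
$$m(x)=\frac{\mu\nu\sqrt{KL_0}\,x}{(1-x)\chi_p(x)},\qquad\chi_p(x)=1-(1-\mu\nu)x+\mu L_0x^J\,\frac{p(1-\Pi(x))}{1-p\Pi(x)}.$$
We have $\chi_p(0)=1$ and $\chi_p(1)=\mu\nu$. So every zero of $\chi_p$ is a pole of $m$ different from $1$.

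**Part (ii).** By (i), we may assume $\mu\nu<4/(\kappa J)\le1/2$. As $x$ increases from $1$, the function $\Pi$ increases from $1$ and reaches $1/\theta$, where $\chi_\theta\to-\infty$. Hence $\chi_\theta$ has a zero $x_0>1$ at which $1<\Pi<1/\theta$. With $t=1-1/x_0$, at this zero
$$\mu\nu=t+\mu L_0x_0^D\,\frac{\theta(\Pi-1)}{1-\theta\Pi},\qquad\frac1\Pi=(1-t)^D(1-Nt)\le x_0^{-W}.$$

These relations give $t<\min\{\mu\nu,1/N\}$ and $L_0\theta(\Pi-1)\le\nu(1-\theta\Pi)$. The latter rearranges to $\Pi-1\le(1-\theta)/(\kappa\theta)$. Using $\ln x_0\le2t$ and $W\ln x_0\le\Pi-1$, we get
$$\beta^\star\le\min\Big\{4\mu\nu,\ \frac{16}{\kappa J},\ \frac4N,\ \frac{2(1-\theta)}{\kappa\theta W}\Big\}.$$
If $\theta\le1/2$, then $T\le2N+2\kappa J+\kappa\theta W/(1-\theta)$, so $\beta^\star T\le42$. Otherwise $T\le5\kappa\theta W/(1-\theta)$, so $\beta^\star T\le10$.

**Part (iii).** The function $\chi_p$ is continuous on $[0,1]$. At $x=W/(W+1)$, we have $x^D\ge1/e$ and $1/\Pi=(1+1/W)^D(1+N/W)\ge2$. Since $L_0\ge7L/8$,
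$$\frac{\chi_p(x)}x\le\frac1W+\mu\nu-\frac{\mu L_0|p|}{3e}<\frac1N+\mu\nu-\frac{\mu L|p|}{10}\le0.$$
So $\chi_p$ has a zero in $(0,1)$. ∎

## Appendix C: Proof of Theorem 3

Fix the seed. Let $A\varphi=s\varphi$, and take $o_k=\varphi_ko$ with $o\in\mathbb R^N$. By induction, the $m$ results at agent $k$ form the vector $\varphi_ky$, where $y=s(B_1o+Zy)$ and $Z$ is strictly lower triangular. The output can therefore be written as
$$w_k=\varphi_k\big(I-\varrho G(s)\big)o,\qquad G(s)=B_0+sB_2(I-sZ)^{-1}B_1,$$
where $B_0,B_1,B_2,Z$ do not depend on $A$. Since $\det(I-sZ)=1$,
$$\det G(s)=\det\begin{bmatrix}I-sZ&-sB_1\\B_2&B_0\end{bmatrix}.$$
Only $m$ rows involve $s$, so this polynomial has degree at most $m$.

The minimizer for (10) is $w_k^\star=o_k-\frac\varrho K\sum_\ell o_\ell$. For each $s\in[0,\lambda]$, the matrix $sI+(1-s)\mathbf 1\mathbf 1^{\mathsf T}/K$ is admissible. Apply the accuracy guarantee with $\varphi=\mathbf 1$ and with $\varphi\perp\mathbf 1$, and sum over the coordinate vectors $o$. This gives
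$$\mathbb E\|G(1)-I\|_F^2\le N\varepsilon/\varrho^2,\qquad\mathbb E\|G(s)\|_F^2\le N\varepsilon/\varrho^2\quad(0\le s\le\lambda).$$

Put $g=\operatorname{arccosh}(2/\lambda-1)$. The map $s(\zeta)=\frac\lambda4(\zeta+2+1/\zeta)$ sends the unit circle to $[0,\lambda]$, and sends $e^{-g}$ to $1$. Let $\omega$ be the image under this map of the Poisson measure at $e^{-g}$. The Poisson inequality for the polynomial $\zeta^m\det G(s(\zeta))$ gives
$$\ln|\det G(1)|\le gm+\int\ln|\det G|\,d\omega.\tag{27}$$

Some seed satisfies
$$\|G(1)-I\|_F^2+\int\|G\|_F^2\,d\omega\le2N\varepsilon/\varrho^2\le1/4.$$
For this seed, $|\det G(1)|\ge2^{-N}$. By $|\det G|\le(\|G\|_F^2/N)^{N/2}$ and Jensen's inequality, the integral in (27) is at most $\frac N2\ln(2\varepsilon/\varrho^2)$. Hence $gm\ge\frac N2\ln\big(\varrho^2/(8\varepsilon)\big)$. ∎
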